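\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\Zero}{\mathrm{ZERO}}

\begin{document}

\begin{frontmatter}

\title{Multiple Zero Eigenvalues of Sign Patterns:\\
Hardness and Universality at Fixed Algebraic Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One can decide in polynomial time whether a square sign pattern allows the
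eigenvalue zero, and construct an integer witness when it does. We show that
both facts break down at a fixed algebraic multiplicity. It is NP-hard to
distinguish irreducible patterns that allow a nilpotent matrix from those
that allow at most $11$ zero eigenvalues. With $66$ in place of $11$, the
distinction is hard for the existential theory of the reals, $\ER$. Hence
potential nilpotence is $\ER$-complete, and so is allowing at least $m$ zero
eigenvalues, for each fixed $m\ge67$. At multiplicity $67$, the field
generated by the entries of a witness can be forced to contain any prescribed
real algebraic number. Integer witnesses of order $n$ can need
$2^{\Omega(n)}$ bits, and deciding their existence is equivalent to Hilbert's
tenth problem over the rationals. The proof packs an arbitrary system of
point--line incidences into three coefficients of one power series.
\end{abstract}

\begin{keyword}
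sign pattern \sep potentially nilpotent pattern \sep algebraic multiplicity
\sep existential theory of the reals \sep rational realization
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Let $A\in\{-,0,+\}^{n\times n}$ be a sign pattern and $K$ a subfield of $\R$.
The realizations of $A$ over $K$ form the set
\[
  \Q_K(A)=\{B\in K^{n\times n}:\sgn(B)=A\},
\]
and we abbreviate $\Q_{\R}(A)$ to $\Q(A)$. Write $\mu(B)$ for the algebraic
multiplicity of the eigenvalue zero of $B$. For a fixed integer $m$, let
$\Zero_m$ be the problem of deciding, given $A$, whether some $B\in\Q(A)$ has
$\mu(B)\ge m$. We call such a matrix a \emph{witness}.

Two classical questions lie at the ends of this scale. The problem $\Zero_1$
is the complement of sign-nonsingularity \cite{KLM,BS}, which is decidable in
polynomial time \cite{RST,McCuaig}. Jiang, Gao, and Cai recently showed that
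an integer witness can be constructed in polynomial time as well \cite{JGC}.
At the other end, $A$ is \emph{potentially nilpotent} if some realization has
$\mu(B)=n$. Characterizing these patterns is a long-standing problem of
qualitative matrix theory \cite{EL,COD}.

The witness of \cite{JGC} is a rational zero of one multiaffine polynomial,
the determinant. A witness for $\Zero_m$ is a common zero of $m$ multiaffine
polynomials, the lowest coefficients of $\det(tI-B)$. The number of equations
is constant, every magnitude is free, and the input contains no numerical
data. One might therefore expect efficient recognition and short witnesses
for every fixed $m$. We prove that $\Zero_m$ instead becomes as hard as
solving arbitrary systems of real polynomial equations.

Our construction makes the low-order part of the characteristic polynomial
record a sum over the paths of an acyclic network. A loop of weight $x$
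contributes a geometric series, which contains all powers of $x$ although $x$
is a single matrix entry. The paths have unknown positive weights. For
suitable loop degrees, a few coefficients of the sum form the moment matrix
of a positive measure with one atom for each path. A null vector of that
matrix imposes an equation on every path at once. We use these equations to
express point--line incidences. Finally, a B\'ezout identity removes all
higher coefficients and makes the matrix nilpotent.

Recall that $\ER$ is the class of problems reducible in polynomial time to
the existential theory of the reals. It contains NP. A pattern is
\emph{irreducible} if its digraph is strongly connected.

\begin{theorem}
\label{thm:hard}
It is NP-hard to distinguish irreducible potentially nilpotent sign patterns
from irreducible patterns all of whose realizations satisfy $\mu(B)\le11$.
With $66$ in place of $11$, the distinction is $\ER$-hard. Moreover,
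$\Zero_m$ is NP-hard for every fixed $m\ge12$ and $\ER$-complete for every
fixed $m\ge67$, and potential nilpotence is $\ER$-complete.
\end{theorem}

The $\ER$-hardness comes from a reduction that respects the field of
definition. A \emph{positive system} $\Sigma$ has variables $v_0,\ldots,v_k$
and equations of the forms $v_i+v_j=v_l$ and $v_iv_j=v_l$. In a solution all
variables are positive and $v_0=1$. Let $|\Sigma|$ be the total number of
variables and equations.

\begin{theorem}
\label{thm:universal}
There is a deterministic polynomial-time algorithm that, given a positive
system $\Sigma$, outputs an irreducible sign pattern $A$ of order
$\Theta(|\Sigma|)$ such that, for every subfield $K$ of $\R$, the following
are equivalent:
\begin{enumerate}
\item[(i)] $\Sigma$ has a solution in $K$;
\item[(ii)] some $B\in\Q_K(A)$ has $\mu(B)\ge67$;
\item[(iii)] some $B\in\Q_K(A)$ is nilpotent.
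\end{enumerate}
\end{theorem}

Thus the full difficulty of potential nilpotence is already present in a
bounded number of coefficients. We do not claim that $12$ and $67$ are
optimal.

\section{Relation to previous work}
\label{sec:relation}

Work on potential nilpotence has concentrated on small orders, special
digraphs, and constructions; see \cite{EL} and the survey \cite{COD}.
Nilpotent realizations are also the starting point of the usual method for
proving that a pattern allows every spectrum \cite{DJOD}. We are not aware of
an earlier hardness result for potential nilpotence, or for $\Zero_m$ with
$m$ fixed. Irrational nilpotent realizations are not new in themselves. They
occur for the tridiagonal patterns of \cite{DJOD}, as we recall in
Section~\ref{sec:consequences}.

The closest universality results concern minimum rank. Point--line
configurations show that the real minimum rank of a sign pattern need not be
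attained over $\Rat$ \cite{KR}, and that computing it is $\ER$-hard
\cite{BK}. The geometric ideas go back to von Staudt and Mn\"ev
\cite{Mnev}. The hardness result concerns a fixed small rank, so the nullity
grows with the configuration. Our multiplicity is constant, and every
realization of our patterns has nullity at most one.

In control theory, pole placement by static output feedback is NP-hard
\cite{Fu}. Stabilization by static output feedback was recently shown to be
NP-hard too \cite{Lofberg}, and its witnesses can need exponentially many
bits \cite{ACNT}. The inputs to these problems are numerical matrices. For
zero patterns, Po\c{c}as, Ramos, and Pequito proved that a sufficient
graphical condition for stability is NP-complete \cite{PRP}. All these
conditions involve the whole spectrum.

Several of our tools are standard. The linearization in
Lemma~\ref{lem:linear} is a two-sided companion form of the kind studied in
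\cite{EKSV,DLPV}. The completion in Proposition~\ref{prop:network} is pole
placement by a polynomial B\'ezout equation. That a null vector of a moment
matrix vanishes on the support of the measure is a basic fact about truncated
moment problems \cite{CF}. Basu and Perrucci used power sums to express a sum
of squares through a few multiaffine equations \cite{BP}. The new step is to
produce a moment matrix from signs alone, with one atom for each constraint
of the input and with variables shared between the atoms.

\section{Polynomial patterns and networks}
\label{sec:networks}

\subsection{Labels and linearization}

A \emph{label} is one of $-,0,+,*$. The first three prescribe the sign of a
number, while $*$ permits any value; we put $-*=*$. A \emph{polynomial
pattern} $\M$ assigns a label to each coefficient of each entry of a square
polynomial matrix. Let $\Q_K(\M)$ be the set of matrices over $K[t]$ that
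obey these labels. Rows and columns are indexed by $0,\ldots,N$. The next
lemma converts $\M$ into an ordinary sign pattern, in which $*$ does not
occur.

\begin{lemma}[Linearization]
\label{lem:linear}
Let $h_0,\ldots,h_N$ be positive integers and $\Delta=\diag(t^{2h_i+1})$.
Suppose that the label of $t^k$ in entry $(i,j)$ of $\M$ is $0$ when
$k\ge h_i+h_j$, and is not $*$ when $k=0$. One can construct a sign pattern
$A$ of order $n=\sum_i(2h_i+1)$, in time polynomial in $n$, and for every $K$
a surjection $B\mapsto M$ from $\Q_K(A)$ to $\Q_K(\M)$ such that
\[
  \det(tI-B)=\det(\Delta+M)
\]
and $\dim\ker B=\dim\ker M(0)$. Each coefficient of $M$ labelled $+$ or $-$
is, up to sign, a product of at most $2n$ nonzero entries of $B$ and inverses
of such entries.
\end{lemma}

\begin{proof}
Index $A$ by the pairs $(i,a)$ with $0\le a\le2h_i$. Put $+$ in each position
$((i,a),(i,a+1))$. This gives one directed path for each $i$. Call
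\[
  ((i,2h_i-\alpha),(j,\beta)),\qquad
  0\le\alpha\le h_i,\quad 0\le\beta\le h_j,
\]
an $(i,j)$-\emph{port} of degree $\alpha+\beta$. No port is a path position.
There is one $(i,j)$-port of degree $0$, and there are at least two of each
degree $1,\ldots,h_i+h_j-1$. If $t^k$ in entry $(i,j)$ has label
$\sigma\in\{+,-\}$, put $-\sigma$ in one $(i,j)$-port of degree $k$. If it
has label $*$, put $+$ in one such port and $-$ in another. All other entries
of $A$ are zero.

Given $B\in\Q_K(A)$, apply the positive diagonal similarity that is $1$ at
each $(i,0)$ and makes all path entries $1$. It preserves signs, and it
multiplies each entry by at most $2n-2$ path entries or their inverses. For
the normalized matrix, let $-M_{ij}$ be the sum of the terms
$bt^{\alpha+\beta}$ over the $(i,j)$-ports, where $b$ is the entry in the
port. This map is onto $\Q_K(\M)$, since each element of $K$ is a difference
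of two positive elements.

Expand $\det(tI-B)$ over families of disjoint directed cycles. Each cycle
contributes minus the product of its entries, and each uncovered vertex
contributes $t$. A cycle that meets path $i$ passes through $(i,h_i)$, so a
family visits each path at most once. It therefore projects to a family of
equally many disjoint cycles on $\{0,\ldots,N\}$, with a port chosen for each
arc. Every such choice occurs exactly once. An unvisited path has $2h_i+1$
uncovered vertices. A path entered at $(i,\beta)$ and left at
$(i,2h_i-\alpha)$ has $\alpha+\beta$. The sum is thus the cycle expansion of
$\det(\Delta-(-M))$.

Finally, consider $B\xi=0$ for the normalized matrix. The rows $(i,a)$ with
$a<h_i$ say that $\xi_{i,1}=\cdots=\xi_{i,h_i}=0$. The rows with
$h_i\le a<2h_i$ then express the later coordinates in terms of
$\eta=(\xi_{i,0})_i$. The rows $(i,2h_i)$ say that $M(0)\eta=0$.
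\end{proof}

\subsection{From networks to sign patterns}

A \emph{network of precision $m$} consists of the following data.
\begin{itemize}
\item A simple acyclic digraph on $\{0,\ldots,N\}$, with no arc entering $0$
and no arc leaving $1$. Each arc $e$ has a degree $k_e\in\{0,\ldots,m-1\}$.
Some path from $0$ to $1$ uses only arcs of degree $0$.
\item For each \emph{inner node} $u\ge2$, a label $\sigma_u$ and a loop
degree $\ell_u\in\{1,\ldots,m-1\}$.
\item Signs for the coefficients of a polynomial $\Lambda$ of degree less
than $m$, with sign $+$ for the constant term.
\item A set $J\subseteq\{1,\ldots,m-1\}$.
\end{itemize}
Given arc weights $w_e>0$ and loop values $x_u$ that obey the labels, define
the power series
\begin{equation}
\label{eq:G}
  G(t)=\sum_{\pi}\ \prod_{e\in\pi}w_et^{k_e}
  \prod_{u\in\pi,\ u\ge2}\frac1{1-x_ut^{\ell_u}},
\end{equation}
where $\pi$ runs over the paths from $0$ to $1$. A \emph{solution} over $K$
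is a choice of the $w_e$, the $x_u$, and $\Lambda$ over $K$, with the
required signs, such that the coefficient $[t^j]\Lambda G$ is zero for every
$j\in J$.

\begin{proposition}[Network reduction]
\label{prop:network}
Given a network of precision $m$, one can construct an irreducible sign
pattern $A$ of order $n=(2m+1)(3N+2)+1$, in time polynomial in $n$, such
that, for every $K$, the following are equivalent:
\begin{enumerate}
\item[(i)] the network has a solution over $K$;
\item[(ii)] some $B\in\Q_K(A)$ has $\mu(B)\ge m$;
\item[(iii)] some $B\in\Q_K(A)$ is nilpotent.
\end{enumerate}
Every realization of $A$ has nullity at most one. Each $B$ in (ii) yields a
solution in which every loop value labelled $+$ is, up to sign, a product of
at most $4n$ nonzero entries of $B$ and their inverses.
\end{proposition}

\begin{proof}
Put $L=2m+1$, $h_0=L(N+1)$, and $h_i=m$ for $i\ge1$. In degrees less than
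$m$, give $\M$ the following labels.
\begin{itemize}
\item For each arc $e=(u,v)$, entry $(u,v)$ has $-$ in degree $k_e$.
\item Every diagonal entry has $+$ in degree $0$. For each inner node $u$,
entry $(u,u)$ has $-\sigma_u$ in degree $\ell_u$.
\item Entry $(1,0)$ has the signs of $-\Lambda$.
\item Entry $(0,0)$ has $*$ in the degrees $\{1,\ldots,m-1\}\setminus J$.
\end{itemize}
In addition, every entry in rows $1,\ldots,N$ has $*$ in degree $m$. For
$j=0,1$, entry $(0,j)$ has $*$ in all degrees from $m$ to $h_0+h_j-1$. All
remaining labels are $0$.

Let $A$ be given by Lemma~\ref{lem:linear}. The constant diagonal
coefficients close each of its paths into a cycle. The labels in degree $m$
join cycle $0$ to cycle $1$, and each cycle $i\ge1$ to all others. Hence $A$
is irreducible.

For $M\in\Q_K(\M)$ put $P=\Delta+M$, and let $C_j$ be the cofactor of
position $(0,j)$ in $P$. Put $d_0=1$ and $d_u=M_{uu}(0)>0$ for $u\ge1$. The
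congruences
\begin{gather*}
  M_{uv}\equiv-d_uw_et^{k_e},\qquad M_{10}\equiv-d_1\Lambda,\\
  M_{uu}\equiv d_u(1-x_ut^{\ell_u})\pmod{t^m},
\end{gather*}
for arcs $e=(u,v)$ and inner nodes $u$, define weights, loop values, and a
polynomial $\Lambda$ with the required signs. Modulo $t^m$, the submatrix of
$P$ on $1,\ldots,N$ is triangular in a topological order, and its diagonal
entries are units. In particular $C_0(0)\ne0$, which gives the nullity bound.
The inverse of this submatrix is a sum over paths, so the Schur complement
formula gives
\begin{equation}
\label{eq:schur}
  \det P\equiv C_0\,(M_{00}-\Lambda G)\pmod{t^m}.
\end{equation}

Suppose (ii) holds. Then $M_{00}\equiv\Lambda G$ modulo $t^m$ by
\eqref{eq:schur}. The coefficients of $M_{00}$ vanish on $J$, so we have a
solution. Each $x_u$ is, up to sign, a ratio of two coefficients of $M_{uu}$.
This proves (i) and the last assertion. Since $n\ge m$, (iii) implies (ii).

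It remains to derive (iii) from (i). Use a solution, with all $d_u=1$, to fix
the coefficients of degree less than $m$ in every entry except $M_{00}$. Let
$Z$ be the $N\times(N+1)$ matrix of the coefficients of $t^m$ in rows
$1,\ldots,N$. We claim that some rational $Z$ makes $C_0$ and $C_1$ coprime.

The number $0$ is never a root of $C_0$. At $\theta\in\C\setminus\{0\}$, rows
$1,\ldots,N$ of $P$ have the form $Y(\theta)+\theta^mZ$, with $Y$ independent
of $Z$. The set of complex pairs $(\theta,Z)$ with
$C_0(\theta)=C_1(\theta)=0$ is therefore isomorphic to
$(\C\setminus\{0\})\times V$, where $V$ is the set of $N\times(N+1)$ matrices
on which two given maximal minors vanish. These minors are nonproportional
irreducible polynomials, so $V$ has codimension two. The set of pairs thus
has dimension $N(N+1)-1$, and its projection to $Z$ lies in a proper
algebraic subset. A rational $Z$ outside that subset proves the claim.

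Fix this $Z$, and let $R=\sum_{j\ge1}M_{0j}C_j$, using only the coefficients
of degree less than $m$ in row $0$. The polynomial $C_0$ is monic of degree
$LN$ and coprime to $t^mC_1$. Hence there is $E\in K[t]$ with $\deg E<LN$
such that
\[
  F=\frac{t^n-R-t^mEC_1}{C_0}
\]
is a polynomial. Add $t^mE$ to $M_{01}$, as its labels permit, and set
$M_{00}=F-t^{2h_0+1}$. Expansion along row $0$ gives $\det P=t^n$.

We check the labels of $M_{00}$. The entries of $M$ in rows $1,\ldots,N$ have
degree at most $m\le L-2$, so $C_0$ has no term of degree $LN-1$. Also
$\deg(R+t^mEC_1)\le m+2LN\le n-2$. Thus $F$ is monic of degree
$n-LN=2h_0+1$ and has no term of degree $2h_0$. So $\deg M_{00}\le2h_0-1$.
Identity \eqref{eq:schur} holds for an arbitrary polynomial $M_{00}$, and now
gives $M_{00}\equiv\Lambda G$ modulo $t^m$. The coefficients of $M_{00}$
therefore vanish on $J$. Its constant term $\Lambda(0)G(0)$ is positive,
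because some path has degree $0$. Hence $M\in\Q_K(\M)$, and
Lemma~\ref{lem:linear} supplies a nilpotent $B\in\Q_K(A)$.
\end{proof}

\section{Constructing the networks}
\label{sec:construction}

\subsection{Colourings from four coefficients}

\begin{lemma}[Colouring network]
\label{lem:colour}
Let $\Gamma$ be a nonempty bipartite graph in which some vertices are
precoloured with colours from $\{-,0,+\}$. One can construct in polynomial
time a network of precision $12$ that has a real solution if and only if the
precolouring extends to a proper colouring with these three colours.
\end{lemma}

\begin{proof}
The inner nodes are the vertices of $\Gamma$, each with loop degree $1$. A
precoloured vertex is labelled by its colour, and every other vertex by $*$.
Add arcs $0\to v$ and $v\to1$ of degree $0$ for every vertex $v$. Direct all
edges of $\Gamma$ from one side to the other and give them degree $7$. Take
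$\Lambda=\lambda_0+\lambda_2t^2$ with $\lambda_0>0>\lambda_2$, and
$J=\{4,6,9,11\}$. Then
\[
  G=\sum_v\frac{a_v}{1-x_vt}
   +t^7\sum_{uv}\frac{b_{uv}}{(1-x_ut)(1-x_vt)},
\]
where the sums run over the vertices and edges of $\Gamma$, and all $a_v$ and
$b_{uv}$ are positive.

Consider a real solution. Multiplying $\Lambda$ and $t$ by positive numbers,
we may assume that $\Lambda=1-t^2$. We have
\[
  0=[t^6]\Lambda G-[t^4]\Lambda G=\sum_va_vx_v^2(x_v^2-1)^2,
\]
so every $x_v$ lies in $\{-1,0,1\}$.

For any such loop values, $\Lambda/(1-x_vt)$ is a polynomial of degree at
most $2$. If $x_u\ne x_v$, then $\Lambda/((1-x_ut)(1-x_vt))$ is a polynomial
of degree at most $1$. If $x_u=x_v$ equals $0$, $1$, or $-1$, this quotient
is respectively
\[
  1-t^2,\qquad \frac{1+t}{1-t},\qquad \frac{1-t}{1+t}.
\]
Let $W_c$ be the total weight $b_{uv}$ of the edges with $x_u=x_v=c$. It
follows that
\begin{align*}
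  [t^{11}]\Lambda G&=2W_1+2W_{-1},\\
  [t^{9}]\Lambda G&=2W_1+2W_{-1}-W_0.
\end{align*}
Both vanish exactly when no edge has $x_u=x_v$. The signs of the $x_v$ thus
form the required colouring. Conversely, such a colouring, read as values in
$\{-1,0,1\}$, gives a solution with $\Lambda=1-t^2$ and arbitrary positive
weights.
\end{proof}

\subsection{A worked example}

Let $\Gamma$ be a single edge $uv$, with $u$ precoloured $+$ and $v$
precoloured $-$. Choose $x_u=1$, $x_v=-1$, and all weights $1$. Then
\[
  \Lambda G=(1-t^2)\Bigl(\frac1{1-t}+\frac1{1+t}+\frac{t^7}{1-t^2}\Bigr)
  =2+t^7.
\]
If $v$ is precoloured $+$ instead, the coefficients of $t^4$ and $t^6$ force
$x_u=x_v=1$ after normalization. The edge then contributes
\[
  b_{uv}(t^7+2t^8+2t^9+\cdots),
\]
and nothing can cancel the term in $t^9$.

Here $N=3$, so Proposition~\ref{prop:network} produces two patterns of order
$276$ that differ in one sign. The first is potentially nilpotent. No
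realization of the second has more than $11$ zero eigenvalues.

\subsection{Incidences from three coefficients}

An \emph{incidence system} consists of finitely many abstract points and
lines, a nonempty set of incident pairs, and two labels for each point and
each line. A realization over $K$ assigns coordinates $(x,y)\in K^2$ to each
point and $(r,s)\in K^2$ to each line. The coordinates must obey the labels,
and $y=rx+s$ must hold for every incident pair. Thus all lines are
nonvertical. Further incidences and coincidences are allowed.

\begin{lemma}[Incidence network]
\label{lem:incidence}
From an incidence system one can construct in polynomial time a network of
precision $67$ with one inner node for each coordinate. For every $K$, the
network has a solution over $K$ if and only if the system has a realization
over $K$. In any solution, the loop values at the point nodes are the point
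coordinates of a realization.
\end{lemma}

\begin{proof}
Each node has the label of its coordinate. The nodes for $x,r,y,s$ have loop
degrees $15,18,23,29$, respectively. For each incident pair $(p,q)$, where
$p$ is a point and $q$ a line, include the arcs of the path
\[
  0\to(p,x)\to(p,y)\to(q,r)\to(q,s)\to1,
\]
all of degree $0$. These are the only paths from $0$ to $1$.

Give the variables $x,r,y,s$ the degrees $15,18,23,29$, and index three
monomials by their degrees:
\[
  \phi_{23}=y,\qquad \phi_{29}=s,\qquad \phi_{33}=rx.
\]
Put $S=\{23,29,33\}$. We claim that, for $a,b\in S$, the product
$\phi_a\phi_b$ is the only monomial of degree $a+b$.

A monomial of degree at most $66$ has at most two factors from $\{y,s\}$.
Their number is determined by the degree modulo $3$. The degrees $46,52,58$
require two such factors. An additional $x$ or $r$ would give degree at least
$61$, so only $y^2,ys,s^2$ occur. The degrees $56$ and $62$ require one such
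factor, and leave degree $27$, $33$, or $39$ for $x$ and $r$. Of these, only
$33$ has the form $15i+18j$ with $i,j\ge0$, and then $i=j=1$. Finally,
$66=15i+18j$ forces $i=j=2$. This proves the claim.

For a path $\pi$, let $w_\pi>0$ be the product of its arc weights, and let
$\phi_a(\pi)$ be the value of $\phi_a$ at its four loop values. By the claim
and \eqref{eq:G},
\[
  [t^{a+b}]G=\sum_\pi w_\pi\,\phi_a(\pi)\phi_b(\pi)\qquad(a,b\in S).
\]
Take
\[
  \Lambda=\sum_{b\in S}\lambda_bt^{33-b},\qquad
  \lambda_{33}>0,\quad\lambda_{29}>0,\quad\lambda_{23}<0,
\]
and $J=33+S=\{56,62,66\}$. With $\rho=\sum_{b\in S}\lambda_b\phi_b$ we obtain
\begin{equation}
\label{eq:moment}
  [t^{33+a}]\Lambda G=\sum_\pi w_\pi\,\phi_a(\pi)\rho(\pi)\qquad(a\in S).
\end{equation}

In a solution these three numbers vanish. Multiplying them by $\lambda_a$ and
adding gives
\[
  \sum_\pi w_\pi\,\rho(\pi)^2=0.
\]
Hence $|\lambda_{23}|y=\lambda_{33}rx+\lambda_{29}s$ for every incident pair.
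Multiply every $r$ by $\lambda_{33}/|\lambda_{23}|$ and every $s$ by
$\lambda_{29}/|\lambda_{23}|$. This preserves the labels and gives a
realization over $K$.

Conversely, given a realization, choose all weights $1$, together with
$\lambda_{33}=\lambda_{29}=1$ and $\lambda_{23}=-1$. Then $\rho(\pi)=0$ for
every path, and \eqref{eq:moment} shows that we have a solution.
\end{proof}

\section{Arithmetic and proofs of the main theorems}
\label{sec:proofs}

We need a form of von Staudt's constructions in which signs are the only
means of preventing degeneracy.

\begin{lemma}[Arithmetic by incidences]
\label{lem:staudt}
From a positive system $\Sigma$ one can construct in polynomial time an
incidence system with $\Theta(|\Sigma|)$ points and lines that, for every
$K$, is realizable over $K$ if and only if $\Sigma$ has a solution in $K$. It
has points $p_i$ whose abscissae $x_i$ are labelled $+$, and in every
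realization the numbers $v_i=x_i/x_0$ solve $\Sigma$.
\end{lemma}

\begin{proof}
To \emph{align} three points is to add a line with labels $(*,*)$ incident
with all three. Start with lines $q^+$ and $q^-$ labelled $(0,+)$ and
$(0,-)$. Add points $o^+$ on $q^+$ and $o^-$ on $q^-$, both labelled $(0,*)$.
Then proceed as follows.
\begin{itemize}
\item For each variable $v_i$, add a point $p_i$ labelled $(+,0)$, and points
$p_i^+$ on $q^+$ and $p_i^-$ on $q^-$ labelled $(*,*)$. Align
$o^-,p_i,p_i^+$, and align $o^+,p_i,p_i^-$.
\item For each equation $v_i+v_j=v_l$, align $p_i^+,p_l,p_j^-$.
\item For each equation $v_iv_j=v_l$, add a new point $g$ labelled $(0,-)$.
Align $g,p_i,p_0^+$, and align $g,p_l,p_j^+$.
\end{itemize}

In a realization, $q^+$ and $q^-$ are lines $y=a$ and $y=-b$ with $a,b>0$,
and $o^+=(0,a)$, $o^-=(0,-b)$. Put $\alpha=b/(a+b)$ and $\beta=1-\alpha$. The
line through $(x',a)$ and $(x'',-b)$ meets the horizontal axis only at the
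abscissa $\alpha x'+\beta x''$. Therefore
\begin{equation}
\label{eq:copies}
  p_i^+=(x_i/\alpha,\,a),\qquad p_i^-=(x_i/\beta,\,-b),
\end{equation}
and the alignment for a sum gives $x_l=x_i+x_j$. For a product, write
$g=(0,-c)$ and $\gamma=c/(a+c)$. The two alignments give
$x_i=\gamma x_0/\alpha$ and $x_l=\gamma x_j/\alpha$. Thus $x_ix_j=x_lx_0$,
and the numbers $x_i/x_0$ solve $\Sigma$.

Conversely, let $x_i=v_i$ be a solution in $K$. Choose a rational
$\alpha\in(0,1)$ so small that, with $\beta=1-\alpha$, we have
$\alpha x_i<1$ and $x_i/\alpha>x_j/\beta$ for all $i,j$. Set $a=\beta$ and
$b=\alpha$, and use \eqref{eq:copies}. For a product $v_iv_j=v_l$, take
$\gamma=\alpha x_i$ and $c=a\gamma/(1-\gamma)>0$. All required triples are
then collinear. None of their lines is vertical, since each triple contains
two points with different abscissae.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
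Apply Lemma~\ref{lem:staudt}, Lemma~\ref{lem:incidence}, and
Proposition~\ref{prop:network} in turn. The network has
$N=\Theta(|\Sigma|)$, and the pattern has order $135(3N+2)+1$.
\end{proof}

Any finite conjunction of polynomial equations and strict inequalities with
integer coefficients can be converted into a positive system that is solvable
over exactly the same subfields of $\R$. Write each unknown as a difference
of two positive variables, and give each inequality a positive slack
variable. Expand, move negative terms to the other side, and add $1$ to both
sides. Compute each side from the variables and $v_0$ by additions and
multiplications. Equality of the results $v_i$ and $v_j$ is expressed by
$v_iv_0=v_j$. For polynomials of bounded degree, this takes polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
It is NP-complete to decide whether a precolouring of a bipartite graph with
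three colours extends to a proper $3$-colouring \cite{Kratochvil}.
Lemma~\ref{lem:colour} and Proposition~\ref{prop:network} therefore give the
first assertion.

It is $\ER$-complete to decide whether an integer polynomial of degree at
most four has a real zero \cite[Theorem~4.1]{SS}. The conversion above and
Theorem~\ref{thm:universal}, with $K=\R$, give the second assertion.

For fixed $m$, isolated vertices or unused variables ensure that the order is
at least $m$. A nilpotent realization is then a witness for $\Zero_m$, so the
remaining hardness claims follow.

For membership in $\ER$, the coefficients of a characteristic polynomial are
computed by a division-free circuit constructible in polynomial time
\cite{Berkowitz}. Introduce a real variable for each matrix entry and each
gate. Impose the signs, the gate equations, and the vanishing of the lowest
$m$ coefficients, or of the lowest $n$ in the nilpotent case.
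\end{proof}

\section{Consequences}
\label{sec:consequences}

Let $\mu^*(A)$ be the maximum of $\mu(B)$ over $\Q(A)$. The algorithm of
\cite{JGC} finds a singular realization whenever there is one, and so
approximates $\mu^*(A)$ within a factor $n$. Theorem~\ref{thm:hard} shows
that this is best possible up to a constant.

\begin{corollary}[Inapproximability]
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates
$\mu^*(A)$ within a factor $n/12$ on irreducible patterns of order $n\ge12$.
\end{corollary}

We next turn to exact witnesses. Clearing denominators turns a rational
witness into an integer one, so the two kinds exist for the same patterns.

\begin{corollary}[Witnesses at multiplicity $67$]
\label{cor:witness}
\leavevmode
\begin{enumerate}
\item[(a)] For every real algebraic number $\theta$ there is an irreducible
potentially nilpotent pattern that has a witness for $\Zero_{67}$ over $K$ if
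and only if $\theta\in K$.
\item[(b)] There are irreducible patterns of arbitrarily large order $n$ that
have integer nilpotent realizations, but whose integer witnesses for
$\Zero_{67}$ all contain an entry with $2^{\Omega(n)}$ bits.
\item[(c)] Deciding whether a pattern has an integer witness for $\Zero_{67}$
is computably equivalent to deciding whether a multivariate integer
polynomial has a rational zero. The same holds for integer nilpotent
realizations.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), describe $\theta$ by its minimal polynomial and an isolating open
interval with rational endpoints. Convert these conditions into a positive
system and apply Theorem~\ref{thm:universal}.

For (b), use the equations $v_0+v_0=v_1$ and $v_iv_i=v_{i+1}$ for
$1\le i\le k$. Their unique solution is rational and has $v_{k+1}=2^{2^k}$.
The resulting pattern has order $n=\Theta(k)$ and an integer nilpotent
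realization. Let $H$ be the largest absolute value of an entry of an integer
witness $B$. By Proposition~\ref{prop:network} and
Lemmas~\ref{lem:incidence} and \ref{lem:staudt}, the number
$v_{k+1}=x_{k+1}/x_0$ is, up to sign, a product of at most $8n$ nonzero
entries of $B$ and their inverses. Hence $\log_2H\ge2^k/(8n)$.

For (c), Theorem~\ref{thm:universal} gives one direction. For the other,
Lagrange's four-square theorem shows that a rational number $b$ is positive
exactly when
\[
  b\,(1+c_1^2+\cdots+c_4^2)=1+c_5^2+\cdots+c_8^2
\]
has a rational solution. The sign conditions and the conditions on the
characteristic polynomial are thus polynomial equations, and a sum of squares
combines them into one.
\end{proof}

None of the phenomena of Corollary~\ref{cor:witness} occurs at multiplicity
two.

\begin{proposition}[Double zeros]
\label{prop:double}
If a pattern of order $n$ has a witness for $\Zero_2$, it has an integer
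witness with entries of absolute value at most $n^3$. In particular,
$\Zero_2$ is in NP.
\end{proposition}

\begin{proof}
A matrix $B$ has $\mu(B)\ge2$ if and only if there are nonzero vectors $x,y$
with $Bx=0$, $y^{\mathsf T}B=0$, and $y^{\mathsf T}x=0$. Given these, put
$X=\sgn(x)$ and $Y=\sgn(y)$. We first choose new magnitudes to obtain a
matrix $B'$ with $B'X=0$ and $Y^{\mathsf T}B'=0$.

On the block where $y_ix_j\ne0$, the numbers $y_iB_{ij}x_j$ have zero row and
column sums. Orient the bipartite support graph of this block by their signs.
It carries a positive circulation, so each edge lies on a directed cycle.
Summing one such cycle for each edge gives a positive integer circulation
bounded by $n^2$. Use its values as the magnitudes on the block.

If $y_i=0$, let $a$ and $b$ count the positive and negative terms $B_{ij}x_j$
in row $i$. Both counts are zero or both are positive. Give the corresponding
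entries magnitudes $b$ and $a$, respectively. Treat the columns with $x_j=0$
in the same way, and give all remaining nonzero entries magnitude $1$. This
defines $B'$.

Now let $a$ and $b$ count the positive and negative terms $y_ix_i$. Let $D$
be diagonal, with $D_{ii}$ equal to $a$, $b$, or $1$ according as $y_ix_i$ is
positive, negative, or zero. The matrix $DB'$ has the right null vector $X$
and the left null vector $D^{-1}Y$, and these are orthogonal.
\end{proof}

Integer witnesses can already fail to exist at multiplicity four. Up to
positive diagonal similarity and scaling, the realizations with trace zero of
the tridiagonal pattern of order four in \cite{DJOD} are
\[
  \begin{pmatrix}
  1&1&0&0\\ -a&0&1&0\\ 0&-b&0&1\\ 0&0&-c&-1
  \end{pmatrix},\qquad a,b,c>0.
\]
This normalization preserves rationality. The characteristic polynomial is
$t^4+(a+b+c-1)t^2+(a-c)t+ac-b$, so nilpotence forces $a=\sqrt2-1$.

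\section{Conclusion}
\label{sec:conclusion}

A bounded number of coefficients of a characteristic polynomial can enforce
arbitrarily many equations, even when only the signs of the entries are
prescribed. This determines the complexity of potential nilpotence and shows
that polynomial-size integer witnesses do not extend to all fixed
multiplicities.

The exact thresholds remain open. We do not know the complexity of $\Zero_m$
for $2\le m\le11$, or whether every positive instance of $\Zero_3$ has an
integer witness. Our results also leave open the case of fixed geometric
multiplicity, since the patterns constructed here never have nullity greater
than one.

\end{document}
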